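# Iteration Lower Bounds for α-Rank-Based Training, and a Separation from Nash under Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how quickly α-PSRO, the population-based training algorithm of Muller et al. (2020), reaches the sink component of a game's response graph. We first consider single-population training in symmetric two-player games with $n$ strategies and no draws, with an exact oracle that breaks ties uniformly at random. Here the worst-case expected number of iterations of α-PSRO is $2\log_2 n$, up to an additive $O(\log\log n)$. This is asymptotically twice the best that any meta-solver can achieve. In the same model, the Nash meta-solver needs $\Omega(\sqrt n)$ iterations in some win–loss games in which one strategy beats all others, and $O(\sqrt n\log n)$ suffice in every win–loss game. The worst-case gap between α-Rank and Nash as meta-solvers is therefore exponential. We then show that the logarithmic rate does not extend to two populations, even in zero-sum games. From a $2\times2$ initial meta-game, novelty-bound α-PSRO can add every strategy of the game before it reaches the sink, without meeting a tie. Without the novelty bound, there is a population at which it stops outside the sink.

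## 1 Introduction

Policy-Space Response Oracles (PSRO) build a population of strategies by repeatedly training a new strategy against a distribution over the old ones (Lanctot et al., 2017). A *meta-solver* chooses the distribution and an *oracle* does the training. Muller et al. (2020) proposed α-Rank (Omidshafiei et al., 2019) as the meta-solver and paired it with a new oracle, the preference-based best response (PBR). They proved that the resulting algorithm, α-PSRO, reaches the sink strongly-connected component (SSCC) of a single-population game. For several populations, they proved convergence when the oracle is restricted to new strategies.

These guarantees come with no rate, so they do not distinguish α-PSRO from listing all strategies. Nor do they say whether α-Rank has any advantage over Nash in games where both are easy to compute. Later lower bounds for PSRO rely on adversarial tie-breaking or on the payoff-maximizing oracle in games with varying payoff magnitudes (Zhang and Sandholm, 2024; Zhang et al., 2026; Li and Huang, 2026). PBR ignores magnitudes, so these bounds leave its behavior under fair tie-breaking open.

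We determine how far the guarantees can be strengthened. Consider single-population games without draws, with an exact oracle and uniform tie-breaking. We show that α-PSRO reaches the SSCC within $2\log_2 n$ expected iterations and that the constant 2 is sharp. The optimal constant over all meta-solvers is 1. Our main construction is a win–loss game in which the Nash meta-solver, with the same oracle, needs $\Omega(\sqrt n)$ iterations. We prove that the exponent $1/2$ is exact for win–loss games. Finally, we give two-player zero-sum games and initial populations for which multi-population α-PSRO enumerates the whole game (with the novelty bound) or misses the SSCC (without it).

## 2 Preliminaries

**Games.** A *single-population game* is a symmetric two-player game with strategy set $S$, where $|S|=n$, and payoffs $M^1,M^2$. We say that $\sigma$ *beats* $s$, written $\sigma\succ s$, if $M^1(\sigma,s)>M^2(\sigma,s)$. All our single-population games have *no draws*: of any two distinct strategies, one beats the other. The game is *win–loss* if the winner receives $1$, the loser receives $-1$, and equal strategies receive $0$. A *Condorcet winner* is a strategy that beats all others. For $Q\subseteq S$, let

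$$D(Q)=\{\sigma\in S:\ \sigma\succ s\text{ for all }s\in Q\}.$$

**Nash equilibrium.** In a win–loss game, there is exactly one mixed strategy against which no pure strategy has positive payoff (Fisher and Ryan, 1992; Laffond et al., 1993). The Nash meta-solver returns this strategy for the game restricted to the population. It therefore faces no selection problem here.

**α-Rank.** The single-population *response graph* has an edge $s\to\sigma$ whenever $\sigma\succ s$. Its strong components are linearly ordered, and each member of a higher component beats each member of a lower one. The highest component is the SSCC. The SSCC of the game restricted to a population is the *meta-SSCC*. As in Muller et al. (2020), α-Rank means the limit $\alpha\to\infty$. The α-Rank distribution of a single population then has support exactly the meta-SSCC.

With two populations, the vertices are strategy profiles and the edges are strictly improving unilateral deviations. In the limiting α-Rank chain, all such deviations have the same probability. Payoff-neutral deviations have a common smaller probability, and harmful ones have probability zero. If this chain is irreducible, its stationary distribution is the α-Rank distribution.

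**Oracles.** Against a distribution $\pi$ on a single population, the *PBR score* of $\sigma$ is $\sum_s\pi(s)\mathbf 1[\sigma\succ s]$. With two populations, the score of a strategy $\sigma$ for a player is the $\pi$-mass of the profiles at which that player strictly gains by switching to $\sigma$. (Muller et al. apply this to each meta-SSCC separately. Our two-population examples have only one.)

The PBR oracle returns a strategy of maximum score. The *novelty-bound* oracle maximizes only over strategies that lie outside the population and have positive score. The best-response (BR) oracle maximizes expected payoff.

## 3 Policy-Space Response Oracles with Random Tie-Breaking

A nontrivial rate requires an assumption on ties. Suppose the strategies are totally ordered by strength, training starts from the weakest, and the oracle always returns the weakest maximizer. Then every meta-solver needs at least $n-1$ iterations (Zhang and Sandholm, 2024; Li and Huang, 2026). We therefore study the following process.

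> **Algorithm 1.** Single-population PSRO($\mathcal M$, PBR) with uniform tie-breaking
>
> 1. Set $P_0=\{s_0\}$.
> 2. For $t=0,1,\dots$:
>    - Obtain a distribution $\pi_t$ on $P_t$ from the meta-solver $\mathcal M$.
>    - Draw $s_{t+1}$ uniformly from the strategies of maximum PBR score against $\pi_t$.
>    - Set $P_{t+1}=P_t\cup\{s_{t+1}\}$.

A general meta-solver may be randomized, may use the history, and may know the whole game. It has *full support* if it always gives positive mass to every member of $P_t$. Examples are the uniform meta-solver, the projected replicator dynamics with a positive exploration floor, and α-Rank at finite $\alpha$.

Let $\tau$ be the first $t$ at which $P_t$ meets the SSCC. For $t<\tau$, every member of the SSCC beats all of $P_t$, so the maximum score is 1. Hence

$$s_{t+1}\text{ is uniform on }D_t:=D(\operatorname{supp}\pi_t),\qquad \text{SSCC}\subseteq D(P_t)\subseteq D_t. \tag{1}$$

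In a win–loss game, $D_t$ is also the set of best responses. All statements about $\tau$ in win–loss games therefore hold for BR as well as PBR. In such games, every $\pi_t$ with $t<\tau$ loses with certainty to some strategy, so it is maximally exploitable.

## 4 Sharpening PSRO Theory

Table 1 summarizes the results. Proofs are in Appendix B.

| Game type | $\mathcal M$ | Oracle | Iterations to reach the SSCC |
|---|---|---|---|
| SP | α-Rank | PBR | $(2+o(1))\log_2 n$ (Propositions 1, 2) |
| SP | Full support | PBR | $(1+o(1))\log_2 n$ (Propositions 1, 2) |
| SP | Any | PBR | At least $(1-o(1))\log_2 n$ (Proposition 2) |
| SP, win–loss | Nash | PBR or BR | $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ (Propositions 3, 4) |
| MP | α-Rank or full support | Novelty-bound PBR | $n-2$ from a $2\times2$ start (Proposition 5) |
| MP | α-Rank | PBR | Never, from a suitable population (Proposition 6) |

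*Table 1: SP rows give the worst-case expectation for Algorithm 1 in single-population games without draws. MP rows describe explicit two-player zero-sum games with one population per player.*

### 4.1 The Exact Rate of α-PSRO

Proposition 3 of Muller et al. (2020) states that the population of α-PSRO eventually contains a *sub-SSCC*. This means a cycle of the SSCC, or the SSCC itself if it is a single strategy. We first attach a rate to that statement.

**Proposition 1.** *Run Algorithm 1 from any $s_0$ in a single-population game without draws.*

1. *With the α-Rank meta-solver, the expected number of iterations until the population contains a sub-SSCC is at most $2\log_2n$. In particular, $\mathbb E\tau\le2\log_2n$.*
2. *With a full-support meta-solver, $\mathbb E\tau\le\log_2n$.*

A response that beats the whole population halves, on average, the number of strategies that do so. Under α-Rank, a response may instead lose to a strategy of zero mass. It then closes a cycle and merges strong components, which can happen at most once for each response of the first kind. The next result shows that this accounting is tight.

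**Proposition 2.** *For all sufficiently large $n$, there are an $n$-strategy win–loss game with a Condorcet winner, an initial strategy $s_0$, and an integer $k=\log_2n-O(\log\log n)$ for which Algorithm 1 behaves as follows.*

1. *With the α-Rank meta-solver, $\tau>2k$ with probability at least $1-2/k$.*
2. *With any meta-solver, $\tau>k$ with probability at least $1-1/k^2$.*

### 4.2 An Exponential Separation from Nash

The Nash meta-solver can keep ignoring a strategy that beats a later response. The following example shows that it can do so indefinitely.

**Example 1 (the ladder).** Let

$$N=\{3,7\}\cup\{d\ge12:\ d\bmod13\in\{2,7,10,12\}\}=\{3,7,12,15,20,23,25,28,\dots\}.$$

The strategies are the positive integers. The larger number wins, except that the smaller wins when the difference lies in $N$. Define mixed strategies

$$p_j=\begin{cases}\delta_j,& j\le3,\\[2pt] \tfrac13(\delta_j+\delta_{j-1}+\delta_{j-3}),&4\le j\le15,\\[2pt] \tfrac13(\delta_j+\delta_{j-1})+\tfrac19(\delta_{j-3}+\delta_{j-7}+\delta_{j-15}),& j\ge16.\end{cases}$$

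Appendix A verifies three properties.

- **(L1)** No $i\le j$ has positive payoff against $p_j$. Thus $p_j$ is the equilibrium on $\{1,\dots,j\}$.
- **(L2)** The strategy $j+1$ beats every member of $\operatorname{supp}p_j$.
- **(L3)** If $j\ge16$, every $i\ge j+2$ loses to some member of $\operatorname{supp}p_j$.

From rung 16 onward, the oracle therefore cannot skip a rung. Now keep order $\sqrt n$ rungs, replace each by at least order $\sqrt n$ copies, and add a Condorcet winner. The winner is a best response at every iteration, but it is hidden among the copies of the next rung.

**Proposition 3.** *For every $\delta>0$ there is $c_\delta>0$ such that the following holds for all sufficiently large $n$. There is an $n$-strategy win–loss game with a Condorcet winner in which Algorithm 1, with the Nash meta-solver and a uniformly random $s_0$, has $\tau\ge c_\delta\sqrt n$ with probability at least $1-\delta$.*

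By Proposition 1, α-PSRO finds the unique Nash equilibrium of this same game within $2\log_2n$ expected iterations. No win–loss game improves the exponent in Proposition 3.

**Proposition 4.** *In every $n$-strategy win–loss game and from every $s_0$, Algorithm 1 with the Nash meta-solver satisfies*

$$\mathbb E\tau\le\sqrt{n\,(2k\ln n+3)},\qquad k=\lfloor\log_2n\rfloor+1.$$

### 4.3 Limits with Two Populations

For multi-population games, Muller et al. (2020, Proposition 2) prove convergence with the novelty-bound oracle. A natural place to look for a rate is a two-player zero-sum game with a strict pure equilibrium.

Let $M$ denote the row player's payoff and let $(r^*,c^*)$ be such an equilibrium. At every other profile $(r,c)$ we have $M(r^*,c)>M(r,c^*)$, and so

$$M(r,c)<M(r^*,c)\quad\text{or}\quad M(r,c)>M(r,c^*). \tag{2}$$

Every profile thus has a path of length at most two to $(r^*,c^*)$, which is the unique SSCC. Even in this class, α-PSRO may save nothing over enumeration.

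**Example 2.** Let $\varphi(1)=2$, $\varphi(2)=3$, and $\varphi(d)=1/d$ for $d\ge3$. Write $[n]=\{1,\dots,n\}$, and for $i,j\in[n]$ put

$$M(i,j)=\begin{cases}\varphi(i-j),&i>j,\\ -\varphi(j-i),&i<j,\\ 4,&i=j<n,\\ 0,&i=j=n.\end{cases}$$

The profile $(n,n)$ is a strict equilibrium.

**Proposition 5.** *Let $n\ge3$, and start both players in Example 2 with population $\{1,2\}$. Use the novelty-bound PBR oracle with α-Rank, or with any meta-solver that gives positive mass to every profile of the meta-game. Then the SSCC is first reached after exactly $n-2$ iterations, when the meta-game is the whole game. Each oracle call in these iterations has a unique maximizer.*

We start from a $2\times2$ meta-game because, by (2), an equilibrium strategy is always among the maximizers against a single non-equilibrium profile.

Muller et al. (2020, Proposition 4) show that α-PSRO can fail without the novelty bound, using a three-player game. Such traps already exist in the present class.

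**Proposition 6.** *There are a $16\times16$ zero-sum game with a strict pure equilibrium and a meta-game that excludes this equilibrium, such that α-PSRO without the novelty bound stops at that meta-game under every tie-breaking rule.*

This meta-game omits just one strategy. We do not claim that it is reached from a single initial profile.

## 5 Related Work

We first discuss iteration bounds for PSRO and then the techniques that our proofs borrow.

Zhang and Sandholm (2024) give lower bounds for the double oracle algorithm (McMahan et al., 2003) that are linear in the number of pure strategies. Their zero-sum examples with small equilibrium support use either unequal winning margins or adversarial ties. Zhang et al. (2026) show that every meta-solver based only on restricted payoffs fails, or needs $n-1$ best-response iterations, in some symmetric zero-sum game with real payoffs. Li and Huang (2026) show that full-support meta-solvers with small restricted gaps avoid one of the Zhang–Sandholm lower bounds. This is the closest earlier separation between standard meta-solvers. It concerns one family of games, and its Nash lower bound uses adversarial equilibria and ties. Our upper bound covers all symmetric two-player games without draws, and our Nash lower bound has unique meta-equilibria, random ties and a random start.

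Dziwoki and Horčík (2025) prove logarithmic bounds for double oracle with perturbed best responses on two totally ordered games. On their win–loss example, the perturbation amounts to uniform tie-breaking. Proposition 3 shows that, with one population, uniform tie-breaking does not give such a bound once cycles are allowed. It does not settle their question about two populations and general perturbations. Hazan and Koren (2016) show that $\tilde\Theta(\sqrt n)$ time is optimal for solving zero-sum games to constant accuracy with payoff and best-response oracles. Their bound applies to all algorithms in its model. Ours isolates the Nash meta-solver in a model where others need only $O(\log n)$ iterations.

In social choice, the single-population SSCC is called the top cycle, and the Nash support is called the bipartisan set (Laslier, 1997). Halving a candidate set by drawing a random member is a standard way to find kings in tournaments (see Mande et al., 2023). Proposition 2 adapts the random tournaments of Erdős (1963), in which every small set has a common dominator. Proposition 4 uses the idea of sparsifying an equilibrium by sampling (Althöfer, 1994; Lipton and Young, 1994).

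## 6 Discussion

Under uniform tie-breaking, the single-population guarantee of α-PSRO can be strengthened to $2\log_2n$ expected iterations, and the leading constant cannot be lowered. The multi-population guarantee admits no worst-case improvement over enumeration, even for two-player zero-sum games.

The single-population results assume exact oracles. An exact oracle responds to arbitrarily small masses, which is why finite and infinite $\alpha$ have different constants. Whether the separation survives approximate oracles is open. The constant in Proposition 3 is very small and has not been optimized, and a logarithmic gap remains between Propositions 3 and 4. Finally, Proposition 1 bounds the time until a sub-SSCC is found. When there is no Condorcet winner, α-PSRO may continue beyond that point, and we do not bound its halting time.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
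- A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.
- P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 1963.
- D. Fisher and J. Ryan. Optimal strategies for a generalized "scissors, paper, and stone" game. *American Mathematical Monthly*, 1992.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- G. Laffond, J.-F. Laslier, and M. Le Breton. The bipartisan set of a tournament game. *Games and Economic Behavior*, 1993.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.
- J.-F. Laslier. *Tournament Solutions and Majority Voting*. Springer, 1997.
- B. Li and L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
- R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
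- N. Mande, M. Paraashar, and N. Saurabh. Randomized and quantum query complexities of finding a king in a tournament. *FSTTCS*, 2023.
- H. B. McMahan, G. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- P. Muller et al. A generalized training approach for multiagent learning. *ICLR*, 2020. arXiv:1909.12823.
- S. Omidshafiei et al. α-Rank: Multi-agent evaluation by evolution. *Scientific Reports*, 2019.
- B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
- J. Zhang, F. Yang, J. Wang, C. Wang, and X. Zhang. Global policy-space response oracles for two-player zero-sum games. arXiv:2605.28273, 2026.

# Appendices

## A Examples

### A.1 Verification of Example 1

Let $g(d)$ be the payoff of $i$ against $i+d$. Then $g(0)=0$ and $g(-d)=-g(d)$. For $d>0$, we have $g(d)=1$ if $d\in N$ and $g(d)=-1$ otherwise. The set $N$ contains no two consecutive integers.

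**(L1).** For $j\le3$, the claim follows from $1,2\notin N$. For $j\ge4$ and $0\le d<j$, the payoff of $j-d$ against $p_j$ is $\frac13\big(g(d)+g(d-1)+h(d)\big)$, where

$$h(d)=\begin{cases}g(d-3),&4\le j\le15,\\ \tfrac13\big(g(d-3)+g(d-7)+g(d-15)\big),&j\ge16.\end{cases}$$

If $d\ge2$ and neither $d$ nor $d-1$ lies in $N$, the payoff is at most $-1/3$. The remaining values $d<20$ are as follows.

| $d$ | 0 | 1 | 3 | 4 | 7 | 8 | 12 | 13 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
| $g(d)+g(d-1)$ | 1 | −1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $g(d-3)$ | −1 | 1 | 0 | −1 | −1 | −1 | −1 | −1 | 1 | −1 |
| $g(d-7)$ | −1 | 1 | 1 | −1 | 0 | −1 | −1 | −1 | −1 | −1 |
| $g(d-15)$ | −1 | 1 | −1 | 1 | 1 | −1 | −1 | 1 | 0 | −1 |

For $j\le15$, only $d\le14$ occurs, and in those columns $g(d)+g(d-1)+g(d-3)\le0$. For $j\ge16$, the quantity $g(d)+g(d-1)$ plus the average of the last three rows is at most zero in every column.

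Now let $d\ge20$, with $d\in N$ or $d-1\in N$. Then $g(d)+g(d-1)=0$. The integers $d-3$, $d-7$ and $d-15$ are at least 5, so each can lie in $N$ only if its residue modulo 13 is in $\{2,7,10,12\}$. The possible residues are listed below, with those in this set in bold.

| $d\bmod 13$ | 0 | 2 | 3 | 7 | 8 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| $d-3$ | **10** | **12** | 0 | 4 | 5 | **7** | 8 | 9 |
| $d-7$ | 6 | 8 | 9 | 0 | 1 | 3 | 4 | 5 |
| $d-15$ | 11 | 0 | 1 | 5 | 6 | 8 | 9 | **10** |

At most one of the three integers lies in $N$, so $h(d)\le-1/3$.

**(L2).** The differences between $j+1$ and the members of $\operatorname{supp}p_j$ lie in $\{1,2,4,8,16\}$. This set is disjoint from $N$.

**(L3).** For each $d\ge2$, we need $a\in\{0,1,3,7,15\}$ with $d+a\in N$, since then $j-a\succ j+d$. For $d=2$ take $a=1$, and for $d=3$ take $a=0$. For $d\ge4$ use the following table.

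| $d\bmod13$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $a$ | 7 | 1 | 0 | 7 | 3 | 7 | 1 | 0 | 7 | 3 | 15 | 1 | 0 |
| $(d+a)\bmod13$ | 7 | 2 | 2 | 10 | 7 | 12 | 7 | 7 | 2 | 12 | 12 | 12 | 12 |

For $4\le d\le12$, the sum $d+a$ is one of $7,12,15,25$. For $d\ge13$, it exceeds 12 and has an allowed residue. In both cases it lies in $N$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $d_t=|D(P_t)|$, and call iteration $t$ a *record* if $s_{t+1}\in D(P_t)$.

Whenever $D_t=D(\operatorname{supp}\pi_t)$ is nonempty, $s_{t+1}$ is uniform on $D_t\supseteq D(P_t)$. Conditional on the history and on a record, $s_{t+1}$ is therefore uniform on $D(P_t)$. The set $D(P_{t+1})$ consists of the members of $D(P_t)$ that beat $s_{t+1}$. Each pair in $D(P_t)$ has exactly one winner, so the conditional mean of $d_{t+1}$ is $(d_t-1)/2$. Jensen's inequality gives

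$$\mathbb E\big[\log_2(d_{t+1}+1)\mid\text{history, record}\big]\le\log_2(d_t+1)-1. \tag{3}$$

**Full support.** By (1), every iteration $t<\tau$ is a record, and so $\tau\le n-1$. The quantity $\log_2(d_t+1)$ starts at no more than $\log_2n$ and stays nonnegative. Summing (3) gives $\mathbb E\tau\le\log_2n$.

**α-Rank.** Let $C_t=\operatorname{supp}\pi_t$ be the meta-SSCC, and let $\rho$ be the first $t$ with $D(C_t)=\emptyset$. No member of $P_t$ beats all of $C_t$. Each iteration before $\rho$ therefore adds a new strategy, and $\rho\le n-1$.

Let $c_t$ be the number of strong components of $P_t$, and define

$$\Phi_t=2\log_2(d_t+1)+c_t.$$

Fix $t<\rho$ and consider two cases.

- At a record, $c_{t+1}=c_t+1$. By (3), $\Phi$ falls by at least 1 in conditional expectation.
- Otherwise, $s_{t+1}$ beats all of $C_t$ and loses to some $y\in P_t\setminus C_t$. For any $x\in C_t$, the response graph contains the cycle $x\to s_{t+1}\to y\to x$. The new strategy thus merges at least two old components, and $c_{t+1}\le c_t-1$. Since $d_{t+1}\le d_t$, again $\Phi$ falls by at least 1.

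We have $\Phi_0\le2\log_2n+1$ and $\Phi_\rho\ge1$. Hence $\mathbb E\rho\le2\log_2n$.

Finally, $C_\rho$ meets the SSCC, since otherwise the SSCC would lie in $D(C_\rho)$. As $C_\rho$ is strongly connected, it is contained in the SSCC. If it has more than one element, it contains a cycle. If it is a single strategy, nothing beats that strategy, so it is the whole SSCC. ∎

### B.2 Proof of Proposition 2

**The game.** For an integer $k$, let $m=16k^32^k$ and $n_k=m+2k^3m+2$. Choose the largest $k$ with $n_k\le n$. Since $n_k=\Theta(k^62^k)$, we have $k=\log_2n-O(\log\log n)$.

Take a Condorcet winner $w$, the initial strategy $s_0$, a set $U$ of size $m$, and a set $Y$ of size $2k^3m$. Every member of $U$ beats $s_0$, and $s_0$ beats every member of $Y$. Add $n-n_k$ padding strategies that lose to all of these. By (1), padding strategies are never returned before $\tau$. Outcomes within $Y$ and within the padding are arbitrary.

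We choose the remaining outcomes so that two conditions hold.

- **(a)** For all $Q\subseteq U$ and $Q'\subseteq Y$, each of size at most $k$, at least $k^3$ members of $U$ beat all of $Q\cup Q'$.
- **(b)** Every $u\in U$ is beaten by at least $k^2m$ members of $Y$.

To see that this is possible, choose the outcomes independently. Decide each pair in $U$ by a fair coin, and let each $y\in Y$ beat each $u\in U$ with probability $1/k$. For fixed $Q$ and $Q'$, the count in (a) is binomial with mean at least

$$(m-k)\,2^{-k}(1-1/k)^k\ge2k^3.$$

By the Chernoff bound, it is below $k^3$ with probability at most $e^{-k^3/4}$. There are at most $n_k^{2k}=e^{O(k^2)}$ pairs $(Q,Q')$. The count in (b) has mean $2k^2m$, so (b) fails with probability at most $me^{-k^2m/4}$. For large $k$, both conditions hold with positive probability. Fix such a game.

**Any meta-solver.** If $t\le k$ and $t<\tau$, then $P_t$ consists of $s_0$ and at most $k$ members of $U\cup Y$. By (a), $|D_t|\ge|D(P_t)|\ge k^3$. Each of the first $k$ iterations thus finds $w$ with probability at most $k^{-3}$, and $\Pr(\tau\le k)\le k^{-2}$.

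**α-Rank.** Suppose that $j<k$ and that $P_{2j}$ is strongly connected and consists of $s_0$, $j$ members of $U$, and $j$ members of $Y$. This holds for $j=0$.

The next response is uniform on $D(P_{2j})$. This set lies in $U\cup\{w\}$, because its members beat $s_0$. By (a), the response is some $u\in U$ with probability at least $1-k^{-3}$. The meta-SSCC then becomes $\{u\}$.

By (b), $D(\{u\})$ has at least $k^2m$ members in $Y$, and it has at most $m$ members outside $Y$. The following response is therefore some $y\in Y$ with probability at least $1-k^{-2}$. It is new, because $u$ beats all of $P_{2j}$. The cycle $s_0\to u\to y\to s_0$ makes $P_{2j+2}$ strongly connected, which restores the hypothesis for $j+1$.

A union bound over $j<k$ gives $\Pr(\tau\le2k)\le k(k^{-3}+k^{-2})\le2/k$. ∎

### B.3 Proof of Proposition 3

**The game.** Let $R=\lceil17/\delta\rceil$ and $m=\big\lfloor\sqrt{n/(R+1)^{17}}\big\rfloor$, and take $n$ large enough that $m\ge17$. The strategies are a Condorcet winner $w$ and disjoint blocks $V_1,\dots,V_m$. For $i\ne j$, members of $V_i$ beat members of $V_j$ exactly when $i\succ j$ in Example 1. Each block is totally ordered by strength.

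Set $|V_j|=Rm$ for $j\ge17$. For $j=16,15,\dots,2$ in turn, set $|V_j|=R\big(1+\sum_{i>j}|V_i|\big)$. Put all remaining strategies in $V_1$. Then

$$1+\sum_{i>1}|V_i|=(R+1)^{15}\big(1+Rm(m-16)\big)\le(R+1)^{16}m^2\le\frac n{R+1}.$$

Consequently,

$$|V_j|\ge R\Big(1+\sum_{i>j}|V_i|\Big)\qquad\text{for }1\le j\le16. \tag{4}$$

**Stages.** Say that the run is in *stage $j$* if the population excludes $w$ and meets exactly the blocks $V_1,\dots,V_j$. By (4), the run starts in stage 1 with probability at least $1-1/R$.

In stage $j<m$, let $v_i$ be the strongest population member in $V_i$, and let $q$ put mass $p_j(i)$ on $v_i$. The payoff of $v_i$ against $q$ equals that of $i$ against $p_j$. Other population members of $V_i$ receive no more. By (L1) and the uniqueness of the equilibrium, the meta-solver returns $q$.

Suppose that some $x\in V_i$ with $i\le j$ beats all of $\operatorname{supp}q$. Then $i$ beats every member of $\operatorname{supp}p_j\setminus\{i\}$. By (L1), this forces $\operatorname{supp}p_j=\{i\}$, and so $i=j\le3$. Drawing such an $x$ adds a stronger member of $V_j$ and leaves the stage unchanged. This can happen only finitely often.

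The draw that ends stage $j$ is uniform on $E=D(\operatorname{supp}q)\setminus V_j$. By the previous paragraph and (L2),

$$V_{j+1}\subseteq E\subseteq\{w\}\cup\bigcup_{i>j}V_i.$$

If $j\le15$, then (4) shows that this draw misses $V_{j+1}$ with probability at most $1/R$. If $j\ge16$, then (L3) gives $E=V_{j+1}\cup\{w\}$, and the draw misses $V_{j+1}$ with probability at most $1/(Rm)$.

The run therefore reaches stage $m$ with probability at least

$$1-\frac{16}R-\frac m{Rm}\ge1-\delta.$$

At that point the population has at least $m$ members and excludes $w$, so $\tau\ge m$. We may take $c_\delta=\frac12(R+1)^{-17/2}$. ∎

### B.4 Proof of Proposition 4

No member of $P_t$ has positive payoff against $\pi_t$. Hence $D_t\cap P_t=\emptyset$, and $\tau\le n-1$. For $t<\tau$, let $\mu_t$ be the uniform distribution on $D_t$. We show that the sets $D_t$ are rarely small and have little overlap, and that this limits their number.

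**Step 1: the sets are rarely small.** Let $H=\sum_{t<\tau}1/|D_t|$. By (1), iteration $t<\tau$ reaches the SSCC with conditional probability at least $1/|D_t|$. Therefore

$$\mathbb EH\le\sum_{t\ge0}\Pr(\tau=t+1)\le1. \tag{5}$$

**Step 2: each $D_t$ lies in a simple set that avoids the population.** Fix $t<\tau$, and draw $k$ independent samples from $\pi_t$. Each $s\in P_t$ has nonpositive payoff against $\pi_t$, so it beats a given sample with probability at most $1/2$. The probability that some member of $P_t$ beats all the samples is at most $n2^{-k}<1$. Hence there is a nonempty set $Q_t\subseteq\operatorname{supp}\pi_t$ of size at most $k$ with

$$D_t\subseteq D(Q_t),\qquad D(Q_t)\cap P_t=\emptyset. \tag{6}$$

**Step 3: the overlaps are small.** For a fixed $A\subseteq S$, define

$$Z_t=\mathbf 1[P_{t\wedge\tau}\cap A=\emptyset]\,\exp\Big(\sum_{r<t\wedge\tau}\mu_r(A)\Big).$$

Since $(1-x)e^x\le1$, this is a nonnegative supermartingale with $Z_0\le1$. By the maximal inequality, it ever reaches $e^x$ with probability at most $e^{-x}$.

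Let $K$ be the largest value of $\sum_{r<t}\mu_r(D(Q))$ over all $t\le\tau$ and all nonempty $Q\subseteq S$ with $|Q|\le k$ and $D(Q)\cap P_t=\emptyset$. Set $K=0$ if there is no such pair. There are at most $n^k$ sets $Q$, so $\Pr(K\ge x)\le n^ke^{-x}$ for $x>0$. Integrating gives

$$\mathbb EK\le k\ln n+1. \tag{7}$$

By (6), $\sum_{r<t}\mu_r(D_t)\le K$ for every $t<\tau$.

**Step 4: counting.** View each $\mu_t$ as a vector in $\mathbb R^n$, so that $\langle\mu_r,\mu_t\rangle=\mu_r(D_t)/|D_t|$. The coordinates of $\sum_{t<\tau}\mu_t$ sum to $\tau$. By Cauchy–Schwarz,

$$\frac{\tau^2}n\le\Big\|\sum_{t<\tau}\mu_t\Big\|_2^2=\sum_{t<\tau}\frac{1+2\sum_{r<t}\mu_r(D_t)}{|D_t|}\le(1+2K)H.$$

Take square roots and apply Cauchy–Schwarz to the expectation. With (5) and (7), this gives

$$\mathbb E\tau\le\sqrt{n\,\mathbb E[1+2K]\,\mathbb EH}\le\sqrt{n(2k\ln n+3)}.\qquad∎$$

### B.5 Proof of Proposition 5

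Suppose that both populations equal $[t]$, where $2\le t<n$. In the meta-game, each diagonal entry is the strict maximum of its row and of its column. For $i\ne j$, the response graph therefore contains the path $(i,i)\to(i,j)\to(j,j)$. The graph is thus strongly connected, and α-Rank gives positive mass to every profile. Let $\pi$ be any distribution with this property.

The only pair $d>d'\ge1$ with $\varphi(d)>\varphi(d')$ is $(d,d')=(2,1)$.

**Rows.** Consider a new row $i>t$. Its entries in the columns $[t]$ lie in $(0,3]$. It therefore improves on every negative entry of the meta-game and on no diagonal entry. It improves on a positive off-diagonal entry $(i',j)$ exactly when $\varphi(i-j)>\varphi(i'-j)$. As $j<i'\le t<i$, this happens exactly when $(i,i',j)=(t+1,t,t-1)$. The score of row $i$ is thus

$$\pi(M<0)+\mathbf 1[i=t+1]\,\pi(t,t-1).$$

**Columns.** Consider a new column $j>t$. Its entries in the rows $[t]$ are negative, so the column player gains by switching to it at every positive entry. The column player gains at a negative entry $(i,j')$ exactly when $\varphi(j-i)>\varphi(j'-i)$. This happens exactly when $(j,j',i)=(t+1,t,t-1)$. The score of column $j$ is thus

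$$\pi(M>0)+\mathbf 1[j=t+1]\,\pi(t-1,t).$$

For each player, $t+1$ is the unique new strategy of maximum score, and its score is positive. Both populations become $[t+1]$. By induction, $(n,n)$ first appears after $n-2$ iterations. ∎

### B.6 Proof of Proposition 6

**The game.** Each player has strategy set $\mathbb Z_{15}\cup\{*\}$. For $i,j\in\mathbb Z_{15}$, the row player's payoffs are

$$M(i,j)=(i-j)\bmod15\in\{0,\dots,14\},$$

$$M(i,*)=10.25,\qquad M(*,*)=10.5,\qquad M(*,j)=10.75.$$

The profile $(*,*)$ is a strict equilibrium, so by (2) it is the unique SSCC. Let the populations contain everything except column $*$.

**The α-Rank distribution.** Call a profile in $\mathbb Z_{15}^2$ *low* if its payoff is at most 10, and *high* otherwise. Give weight 4 to each low profile, weight 5 to each high profile, and weight 11 to each profile $(*,j)$.

Within $\mathbb Z_{15}^2$, a profile has one incoming and one outgoing edge for each of the 14 other payoff values. In addition, each low profile in column $j$ has an edge to $(*,j)$, and $(*,j)$ has an edge to each high profile in column $j$. The flows along these edges balance.

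| Profile | Outflow | Inflow |
|---|---|---|
| Low | $15\cdot4=60$ | $10\cdot4+4\cdot5=60$ |
| High | $14\cdot5=70$ | $11\cdot4+3\cdot5+11=70$ |
| $(*,j)$ | $4\cdot11=44$ | $11\cdot4=44$ |

Neutral transitions occur only between the profiles $(*,j)$, and their flows cancel. The response graph is weakly connected and carries a circulation that is positive on every edge, so it is strongly connected. The weights, divided by their total of 1125, are therefore the α-Rank distribution.

**The scores.** Column $*$ is an improvement exactly at the 60 high profiles and at the 15 profiles $(*,j)$. Its score is

$$\frac{60\cdot5+15\cdot11}{1125}=\frac{465}{1125}.$$

A column $j\in\mathbb Z_{15}$ has an entry below $\ell$ in exactly $\ell$ of the rows in $\mathbb Z_{15}$. It is therefore an improvement at exactly $\ell$ profiles of payoff $\ell$, for each $\ell\in\{0,\dots,14\}$. Its score is

$$\frac{4(0+1+\dots+10)+5(11+12+13+14)}{1125}=\frac{470}{1125}.$$

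The column player's oracle thus returns a strategy already in the population. The row player has no strategy left to add, so α-PSRO stops. ∎
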